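# On sharp step conditions for the global convergence of non-safeguarded augmented Lagrangian methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [E. G. Birgin, G. Haeser, N. Maculan and L. Mallma Ramirez, *On the global convergence of a general class of augmented Lagrangian methods*, 2024], non-safeguarded methods are shown to reach a KKT point, even with a constant penalty parameter, provided that the whole primal sequence converges to a sufficiently regular point. We determine how far convergence can be replaced by a bound on the steps $\|x^k-x^{k-1}\|$. Consider a bounded primal sequence whose limit points satisfy Extended-MFCQ. For the Powell-Hestenes-Rockafellar (PHR) method with a constant penalty parameter and analytic constraints, steps of size $o(k^{-1/4})$ imply that the multipliers are bounded and that all limit points are KKT points. This rate is optimal. We construct a feasible polynomial problem, satisfying Extended-MFCQ everywhere, on which exact stationary points of the subproblems have steps $O(k^{-1/4})$ and no feasible limit point. For $C^r$ constraints with $r=1,2,3$, the critical exponent is $1/r$. For prescribed nondecreasing penalty parameters, vanishing steps alone suffice if and only if $\rho_k/(\rho_1+\dots+\rho_k)\not\to0$. For the hyperbolic method with a constant penalty parameter and inexact subproblems, the threshold is $1/k$, even for linear constraints.

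**Key words:** Nonlinear optimization, augmented Lagrangian methods, constant penalty parameter, counterexamples, quantitative Sard theorem.

**AMS subject classifications:** 90C30, 65K05.

## 1 Introduction

Safeguarded augmented Lagrangian methods can be analyzed one limit point at a time [1, 3]. The same holds for the recent elastic safeguards of Birgin, De Marchi and Mehlitz [4]. The classical methods are different, because their multipliers accumulate the constraint values at all earlier iterates. Kanzow and Steck [9] showed that the classical PHR method may have non-stationary limit points. Birgin, Haeser, Maculan and Mallma Ramirez [5, Theorems 2.1, 3.2 and 3.3] gave a positive result for the PHR and hyperbolic methods: if the whole primal sequence converges to a strongly quasinormal point, then the multipliers are bounded and the limit is a KKT point. Their result needs no growth of the penalty parameter.

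The known examples of oscillation in [9] and [6] jump between separate regions. It is therefore natural to ask whether the theory in [5] needs convergence, or only Ostrowski's condition [11] that $\delta_k:=\|x^k-x^{k-1}\|\to0$. When the Jacobian of all the constraints has full rank, small primal steps force small dual steps. This device is used, for instance, in the fixed-penalty analysis of [10]. It is not available under Extended-MFCQ, which says nothing about strictly satisfied constraints. Such constraints may still carry large multipliers acquired elsewhere.

We show that the answer depends on the rate at which $\delta_k$ vanishes. Suppose that the penalty parameter is constant, the primal sequence is bounded, and its limit points satisfy Extended-MFCQ. Table 1 shows which rates guarantee bounded multipliers and KKT limit points.

| Method | Constraints | Sufficient | Not sufficient |
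|---|---|---|---|
| PHR | analytic, or polynomial | $o(k^{-1/4})$ | $O(k^{-1/4})$ |
| PHR | $C^\infty$ | $O(k^{-\beta})$, $\beta>1/4$ | $O(k^{-1/4})$ |
| PHR | $C^r$, $r=1,2,3$ | $o(k^{-1/r})$ | $O(k^{-\beta})$, $\beta<1/r$ |
| Hyperbolic | $C^1$, or linear | $o(k^{-1})$ | $O(k^{-1})$ |

Table 1: Conditions on $\delta_k$. The negative results use exact stationary points of the subproblems in the first two rows, local minimizers in the third, and approximate stationary points in the last.

The sufficient conditions neither imply nor follow from convergence of $\{x^k\}$. For the PHR method we prove them for arbitrary nondecreasing penalty parameters, with $k$ replaced by $(\rho_1+\dots+\rho_k)/\rho_k$. We also show that no rate is needed under the adaptive penalty update of [5].

The exponent $1/4$ has the following informal explanation. In a failing run the multipliers have size about $k$, and each multiplier update raises the Lagrangian by about a constant. A jump between two stationary points at distance $\delta$ can lower it by about $k\delta^3$. For analytic constraints, the net effect of these jumps along a path of unit length is that of a bounded number of them. Such a path takes at least $1/\delta$ iterations, so failure requires $k\delta^3\gtrsim1/\delta$. The proof uses a form of Yomdin's quantitative Sard theorem [14]. Combining a Sard-type theorem with a Lyapunov function is familiar from stochastic approximation [2].

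Section 2 contains the convergence theorem for the PHR method. Section 3 gives the two examples that make it sharp. The hyperbolic method is treated in Section 4, and Section 5 lists the questions that remain open.

**Notation.** The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $v_+$ is the componentwise positive part of $v$. The matrix $\nabla g(x)$ has columns $\nabla g_i(x)$. The letter $C$ denotes positive constants, independent of the iteration, that may change from line to line. We write $a\asymp b$ when $a=O(b)$ and $b=O(a)$.

## 2 The classical algorithm with vanishing steps

Let $f\colon\mathbb R^n\to\mathbb R$ and $g\colon\mathbb R^n\to\mathbb R^p$ be continuously differentiable. We study the problem

$$\text{Minimize } f(x)\text{ subject to } g(x)\le0. \tag{1}$$

A KKT pair is a pair $(x,\mu)$ with $\nabla f(x)+\nabla g(x)\mu=0$, $g(x)\le0$, $\mu\ge0$, and $\mu_i=0$ whenever $g_i(x)<0$. Extended-MFCQ holds at $x\in\mathbb R^n$ if the gradients $\nabla g_i(x)$ with $g_i(x)\ge0$ are positively linearly independent. The PHR function is

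$$\mathcal L_1(x;\mu,\rho):=f(x)+\frac\rho2\left\|\left(g(x)+\frac\mu\rho\right)_+\right\|^2 .$$

**Algorithm 2.1:** *Classical PHR method.*

**Step 0.** (Initialization) Choose $\mu^0\ge0$, $\rho_1>0$ and tolerances $0\le\varepsilon_k\to0$. Let $k=1$.

**Step 1.** (Subproblem) Find $x^k$ with $\|\nabla\mathcal L_1(x^k;\mu^{k-1},\rho_k)\|\le\varepsilon_k$.

**Step 2.** (Multipliers) Let $\mu^k:=(\mu^{k-1}+\rho_kg(x^k))_+$.

**Step 3.** (Penalty parameter) Choose $\rho_{k+1}\ge\rho_k$, increase $k$ by one, and return to Step 1.

The adaptive rule in [5] is the following instance of Step 3, with parameters $\tau\in[0,1)$ and $\gamma>1$.

**Step 3'.** Let $W_k:=\max\{\|g(x^k)_+\|_\infty,\max_i|\mu_i^kg_i(x^k)|\}$. Take $\rho_{k+1}=\rho_k$ if $k=1$ or $W_k\le\tau W_{k-1}$, and $\rho_{k+1}=\gamma\rho_k$ otherwise.

Steps 1 and 2 give

$$\|\nabla f(x^k)+\nabla g(x^k)\mu^k\|\le\varepsilon_k. \tag{2}$$

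We call a run *successful* if $\{\mu^k\}$ is bounded and every limit point of $\{(x^k,\mu^k)\}$ is a KKT pair. Define

$$S_k:=\rho_1+\dots+\rho_k,\qquad T_k:=S_k/\rho_k .$$

Since $\{\rho_k\}$ is nondecreasing, $1\le T_k\le k$ and $T_k\le T_{k-1}+1$. A constant penalty parameter gives $T_k=k$, while geometric growth keeps $T_k$ bounded.

Our regularity condition extends strong quasinormality from a point to a set.

**Definition 2.1** *Let $\Omega\subset\mathbb R^n$ be compact, and let $I(\Omega)$ be the set of indices $i$ such that $g_i$ takes a positive value in every neighborhood of $\Omega$. We call $\Omega$ strongly quasinormal if, for each $x\in\Omega$, the gradients $\nabla g_i(x)$ with $i\in I(\Omega)$ and $g_i(x)\ge0$ are positively linearly independent.*

For a single point this is [5, Definition 2.1]. It holds whenever every point of $\Omega$ satisfies Extended-MFCQ.

**Assumption A1** *The sequence $\{x^k\}$ is bounded and $\delta_k\to0$.*

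**Assumption A2** *The set $\Omega$ of limit points of $\{x^k\}$ is strongly quasinormal.*

Put $d^k:=(\mu^k-\mu^{k-1})/\rho_k$. For each $i$, either $d_i^k=g_i(x^k)$, or $\mu_i^k=0$ and $g_i(x^k)<d_i^k\le0$. Under Assumption A1 it follows that

$$\|d^k\|\le C,\quad \|\mu^k\|\le CS_k,\quad \langle d^k,g(x^k)\rangle\ge\|d^k\|^2,\quad \langle\mu^k,g(x^k)\rangle=\langle\mu^k,d^k\rangle. \tag{3}$$

The first two lemmas show that a run can fail only if its multipliers outgrow the penalty parameter.

**Lemma 2.1** *Under Assumptions A1 and A2, there are $B,c>0$ such that, for all large $k$,*

$$\|\mu^k\|\le B\left(1+\max\{\mu_i^k: g_i(x^k)\le-c\}\right), \tag{4}$$

*where the maximum of the empty set is zero.*

*Proof:* If $i\notin I(\Omega)$, then $g_i(x^k)\le0$ for large $k$. Thus $\{\mu_i^k\}$ is eventually nonincreasing, and hence bounded.

Suppose that the lemma is false. Then, for each integer $l\ge1$, inequality (4) fails with $B=l$ and $c=1/l$ at some index $k_l\ge l$. In particular $\|\mu^{k_l}\|\to\infty$. Passing to a subsequence, $x^{k_l}\to x^*\in\Omega$ and $\mu^{k_l}/\|\mu^{k_l}\|\to\alpha$, where $0\ne\alpha\ge0$. By (2), $\nabla g(x^*)\alpha=0$. We have $\alpha_i=0$ for $i\notin I(\Omega)$. If $g_i(x^*)<0$, then $\mu_i^{k_l}\le\|\mu^{k_l}\|/l$ for large $l$, so again $\alpha_i=0$. This contradicts Assumption A2. □

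**Lemma 2.2** *Under Assumptions A1 and A2, either the run is successful or $\|\mu^k\|/\rho_k\to\infty$.*

*Proof:* Suppose that $\|\mu^k\|\le K\rho_k$ for infinitely many $k$. We may assume that $K\rho_1\ge B$. Fix an integer $N\ge2K/c$ and let $N'\in\{N,N+1\}$.

Let $k$ be large and suppose that $\|\mu^{k-N'}\|\le K\rho_{k-N'}$. If $g_i(x^k)\le-c$, Assumption A1 gives $g_i(x^j)\le-c/2$ for $k-N'<j\le k$. Therefore

$$\mu_i^k\le\left(K\rho_{k-N'}-N'\rho_{k-N'}\,c/2\right)_+=0 .$$

By (4), $\|\mu^k\|\le B\le K\rho_k$, so the argument can be repeated from $k$. Every large integer is a sum of terms equal to $N$ or $N+1$. Hence $\|\mu^k\|\le B$ for all large $k$.

Now let $(x^k,\mu^k)\to(x^*,\mu^*)$ along a subsequence. For each fixed $J$, the iterates $x^{k-J},\dots,x^k$ also tend to $x^*$. If $g_i(x^*)>0$, then eventually $\mu_i^k\ge J\rho_1g_i(x^*)/2$, which is impossible for large $J$. If $g_i(x^*)<0$, then eventually $\mu_i^k\le(B-J\rho_1|g_i(x^*)|/2)_+$, which is zero for large $J$. Together with (2), this shows that $(x^*,\mu^*)$ is a KKT pair. □

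The next lemma is a version of the quantitative Sard theorem, due to Yomdin [14] for polynomials. We include a proof based on standard facts about the o-minimal structure $\mathbb R_{\rm an}$, in which restrictions of analytic functions to closed balls are definable [7].

**Lemma 2.3** *Let $\mathcal V$ be a finite-dimensional space of real analytic functions on $\mathbb R^n$, and let $X$ be a closed ball. There is an integer $N_0$ such that, for all $\Phi\in\mathcal V$, $\bar x\in X$ and $D,\eta\ge0$, the set*

$$\{\Phi(x): x\in X,\ \|x-\bar x\|\le D,\ \|\nabla\Phi(x)\|\le\eta\}$$

*can be covered by $N_0$ closed intervals of length $2n\eta D$.*

*Proof:* These sets form a definable family with parameters $(\Phi,\bar x,D,\eta)$. By definable choice, we may select for each value $t$ in the set an admissible point $\xi(t)$ with $\Phi(\xi(t))=t$, definably in $t$ and the parameters. The monotonicity theorem and uniform finiteness [7, Section 4] give an integer $N_0$, independent of the parameters, with the following property. The domain of $\xi$ splits into at most $N_0$ points and open intervals, and on each interval $\xi$ is $C^1$ with monotone coordinates. On such an interval,

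$$1=\langle\nabla\Phi(\xi(t)),\xi'(t)\rangle\le\eta\sum_{i=1}^n|\xi_i'(t)| .$$

Each $\xi_i$ varies by at most $2D$, so integration bounds the length of the interval by $2n\eta D$. □

We consider three rate conditions.

- **(R1)** $g$ is real analytic and $\delta_k=o(T_k^{-1/4})$.
- **(R2)** $g$ is $C^\infty$ and $\delta_k=O(T_k^{-\beta})$ for some $\beta>1/4$.
- **(R3)** $g$ is $C^r$ and $\delta_k=o(T_k^{-1/r})$ for some $r\in\{1,2,3\}$.

**Lemma 2.4** *Suppose that Assumption A1 and one of (R1)–(R3) hold, and that $T_k\to\infty$. Then*

$$E_k:=\langle\mu^k,g(x^k)\rangle-\sum_{j=1}^k\rho_j\|d^j\|^2\ge-o(S_k).$$

*Proof:* Let $X$ be a closed ball containing the iterates. For $1\le\ell<k$, put

$$\Sigma:=S_k-S_\ell,\qquad\delta:=\max_{\ell<j\le k}\delta_j,\qquad D:=(k-\ell)\delta,\qquad\Phi:=\langle\mu^k,g(\cdot)\rangle .$$

The points $x^\ell,\dots,x^k$ are within distance $D$ of one another. By (3),

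$$E_k-E_\ell=\Phi(x^k)-\Phi(x^\ell)+\sum_{j=\ell+1}^k\rho_j\left(\langle d^j,g(x^\ell)\rangle-\|d^j\|^2\right)\ge\Phi(x^k)-\Phi(x^\ell)-C\Sigma D. \tag{5}$$

For $\ell\le j\le k$, relations (2) and (3), together with $\Sigma\ge\rho_1$, give

$$\|\nabla\Phi(x^j)\|\le C+C\|\mu^k-\mu^j\|\le C\Sigma .$$

If $g$ is $C^r$, the derivatives of $\Phi$ up to order $r$ are bounded by $CS_k$ on $X$. Hence, for $r\in\{1,2,3\}$ and $\ell<j\le k$,

$$|\Phi(x^j)-\Phi(x^{j-1})|\le C(\Sigma\delta+S_k\delta^r). \tag{6}$$

For $r=1,2$ this is Taylor's theorem. For $r=3$ it is the trapezoidal estimate

$$\left|\psi(1)-\psi(0)-\tfrac12(\psi'(0)+\psi'(1))\right|\le\tfrac1{12}\max_{[0,1]}|\psi'''|,$$

applied to $\psi(t):=\Phi(x^{j-1}+t(x^j-x^{j-1}))$.

Under (R3), take $\ell=k-1$. Then (5) and (6) give $E_k-E_{k-1}\ge-C\rho_k(\delta_k+T_k\delta_k^r)=-o(\rho_k)$, and summation finishes the proof.

Under (R1) or (R2), take

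$$\ell=\ell(k):=k-\lceil T_k^{1/4}\rceil,\qquad e_k:=\rho_kT_k^{1/4}=S_kT_k^{-3/4}.$$

Note that $\ell(k)\to\infty$. For large $k$ and $\ell<j\le k$ we have $T_j\ge T_k-T_k^{1/4}\ge T_k/2$. Thus $\delta=o(T_k^{-1/4})$, $D=o(1)$ and $\Sigma\le2e_k$. In particular $\Sigma D=o(e_k)$. By (6) with $r=3$, consecutive values $\Phi(x^j)$ differ by $o(e_k)$.

We claim that these values lie in a bounded number of intervals of length $o(e_k)$. Under (R1), apply Lemma 2.3 to the span of $g_1,\dots,g_p$ with $\eta=C\Sigma$. Under (R2), we have $D=O(T_k^{1/4-\beta})$. Choose an integer $r$ with $r(\beta-1/4)>3/4$, so that $S_kD^r=o(e_k)$. Let $\tilde\Phi$ be the Taylor polynomial of $\Phi$ of degree $r-1$ at $x^k$. At the points $x^\ell,\dots,x^k$,

$$|\Phi-\tilde\Phi|\le CS_kD^r,\qquad\|\nabla\tilde\Phi\|\le C(\Sigma+S_kD^{r-1}).$$

Lemma 2.3, applied to the polynomials of degree less than $r$, proves the claim.

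A finite sequence with consecutive differences at most $\omega$, contained in $N_0$ intervals of length $\omega$, has diameter at most $2N_0\omega$. Therefore $\Phi(x^k)-\Phi(x^\ell)=o(e_k)$, and (5) yields

$$E_k-E_{\ell(k)}\ge-o(e_k). \tag{7}$$

It remains to add these errors. Since $\rho_\ell T_k^{1/4}\le S_k-S_\ell$, Young's inequality gives

$$e_\ell\le\rho_\ell^{3/4}S_k^{1/4}=\left(\rho_\ell T_k^{1/4}\right)^{3/4}e_k^{1/4}\le\tfrac34(S_k-S_\ell)+\tfrac14e_k .$$

Sum this inequality along any chain $k,\ell(k),\ell(\ell(k)),\dots$ of positive indices, and use $e_k\le S_k$. It follows that the terms $e_j$ of the chain add up to at most $7S_k/3$. Given $\epsilon>0$, choose $k_*$ such that the error in (7) is at most $\epsilon e_k$ for $k\ge k_*$, and stop the chain at its first index below $k_*$. We obtain $E_k\ge\min_{j<k_*}E_j-7\epsilon S_k/3$. Since $S_k\to\infty$, the lemma follows. □

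**Theorem 2.1** *A run of Algorithm 2.1 that satisfies Assumptions A1 and A2 is successful in each of the following cases:*

*(a) $T_k$ does not tend to infinity;*

*(b) the penalty parameter is updated by Step 3';*

*(c) one of (R1)–(R3) holds.*

*Proof:* Suppose that the run is not successful. By Lemma 2.2, $\|\mu^k\|/\rho_k\to\infty$. By (3), $T_k\to\infty$, which settles (a).

For (b), note that $\|\mu^k\|\to\infty$ and, by (3), $\|\mu^{k-1}\|/\|\mu^k\|\to1$. Inequality (4) gives $\|\mu^k\|\le B(1+W_k/c)$, and thus $W_k\asymp\|\mu^k\|$. Hence there is $c_1>0$ such that $\liminf_kW_{k+N}/W_k\ge c_1$ for every fixed $N$. Choose $N$ with $\tau^N<c_1$. Eventually the penalty parameter is multiplied by $\gamma$ at least once in every $N$ iterations. Then $\{T_k\}$ is bounded, a contradiction.

For (c), define the bounded sequences

$$\nu^k:=\frac{\mu^k}{S_k},\qquad A_k:=\frac1{S_k}\sum_{j=1}^k\rho_j\|d^j\|^2,\qquad V_k:=A_k-\frac12\|\nu^k\|^2 .$$

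With $\omega_k:=\rho_k/S_{k-1}$, we have

$$\nu^k-\nu^{k-1}=\omega_k(d^k-\nu^k),\qquad A_k-A_{k-1}=\omega_k(\|d^k\|^2-A_k).$$

Lemma 2.4 and (3) give $A_k\le\langle\nu^k,d^k\rangle+o(1)$. By convexity of the squared norm,

$$V_k-V_{k-1}\ge\omega_k\left(\|d^k\|^2-A_k-\langle\nu^k,d^k-\nu^k\rangle\right)\ge\omega_k\left(\|d^k-\nu^k\|^2-o(1)\right).$$

The series $\sum\omega_k$ diverges because $\omega_k\ge\ln(S_k/S_{k-1})$. Since $\{V_k\}$ is bounded,

$$\liminf_{k\to\infty}\|d^k-\nu^k\|=0. \tag{8}$$

On the other hand, $\|\mu^k\|>B$ for all large $k$. By (4), for each such $k$ there is an $i$ with $\mu_i^k>0$ and $g_i(x^k)\le-c$. Then $d_i^k-\nu_i^k\le g_i(x^k)\le-c$, contradicting (8). □

The derivation of (8) does not use Assumption A2. Along a subsequence with $d^k-\nu^k\to0$ and $x^k\to x^*$, the alternative stated before (3) gives $\nu^k\to g(x^*)_+$. Then (2) gives $\nabla g(x^*)g(x^*)_+=0$. Thus, under the hypotheses of Lemma 2.4 alone, some limit point is stationary for the infeasibility measure $\|g(x)_+\|^2$.

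## 3 Particular problems on which the method fails

Both examples use three vectors $a_1,a_2,a_3\in\mathbb R^2$ of norm $\sqrt{2/3}$ at mutual angles $2\pi/3$. They satisfy

$$\sum_ia_i=0,\qquad\sum_ia_ia_i^T=I,\qquad\min_i\langle a_i,u\rangle\le-\|u\|/\sqrt6\quad\text{for all }u\in\mathbb R^2 .$$

We describe three multipliers by the coordinates

$$M:=\mu_1+\mu_2+\mu_3,\qquad w:=\sum_{i=1}^3\mu_ia_i,\qquad\text{so that}\qquad\mu_i=M/3+\langle a_i,w\rangle. \tag{9}$$

For constraints of the form $G+\langle a_i,u\rangle$, an update with inactive projection adds $3\rho G$ to $M$ and $\rho u$ to $w$. We will move $u$ slowly, away from the origin and with mean zero, while $G$ stays positive. One constraint is then strictly satisfied at each iterate, yet all three multipliers diverge.

### 3.1 A polynomial problem at the critical rate

Let $x=(u,y,z,v,s,t)\in\mathbb R^9$, with $u,y,z\in\mathbb R^2$ and $v,s,t\in\mathbb R$. Put $F(\xi):=\xi-\xi^3/3$ and

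$$\begin{aligned}
G&:=\tfrac1{30}+y_1z_1^2+y_2z_2^2+\tfrac13v^3,\\
H&:=z_1F(u_1)+z_2F(u_2)-y_1-y_2-4v,\\
P&:=\left(\|u\|^2-\tfrac1{16}\right)\left(4-\|u\|^2\right)-400\left(\|y\|^2+\|z\|^2+v^2\right).
\end{aligned}$$

Consider problem (1) with $f:=0$ and

$$g_i:=G+\langle a_i,u\rangle+t(s^2P-1)\quad(i=1,2,3),\qquad g_4:=H+t(s^2P-1). \tag{10}$$

The last term adapts Rabinowitsch's trick [12]. It makes the problem feasible and confines the verification of the constraint qualification to the region $P>0$.

**Theorem 3.1** *Problem (10) is strictly feasible and satisfies Extended-MFCQ at every point of $\mathbb R^9$. For every constant penalty parameter, Algorithm 2.1 has a run on this problem with $\varepsilon_k=0$ such that*

$$\{x^k\}\text{ is bounded},\qquad\delta_k=O(k^{-1/4}),\qquad\|\mu^k\|\to\infty,$$

*and no limit point of $\{x^k\}$ is feasible.*

*More generally, let $\{\rho_k\}$ and $\{T_k\}$ be nondecreasing with $T_k\to\infty$. After finitely many initial penalty parameters are discarded, there is such a run with $\delta_k=O(T_k^{-1/4})$ in place of $\delta_k=O(k^{-1/4})$.*

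*Proof:* We prove the general statement in five parts.

*Part 1: regularity.* Points with $s=0$ and $t$ large are strictly feasible. For $0\ne\mu\in\mathbb R^4_+$, use (9) and write $Q:=\mu_4$. Then

$$\langle\mu,g\rangle=MG+QH+\langle w,u\rangle+(M+Q)\,t(s^2P-1).$$

Hence $\nabla g(x)\mu=0$ if and only if $s^2P=1$, $t=0$ and, for $j=1,2$,

$$Mz_j^2=Q,\qquad2My_jz_j+QF(u_j)=0,\qquad Mv^2=4Q,\qquad w_j=Qz_j(u_j^2-1). \tag{11}$$

Suppose that these equations hold. Then $M>0$ and $P>0$, so $1/4<\|u\|<2$ and $\|(y,z,v)\|<1/10$. It follows that $|w_j|\le3M/1000$, and (9) shows that $\mu_1,\mu_2,\mu_3>0$. However,

$$\min_{i\le3}g_i(x)\le\frac1{30}+\frac2{1000}-\frac1{4\sqrt6}<0 .$$

Thus $\mu$ is not supported on the constraints with $g_i(x)\ge0$. This proves Extended-MFCQ.

*Part 2: solutions of (11).* Given $M,Q>0$, $q\in[-2,2]^2$ and signs $\sigma_0,\sigma_1,\sigma_2\in\{-1,1\}$, put $\zeta:=\sqrt{Q/M}$ and $R:=Q\zeta$. Then

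$$u_j=\sigma_jq_j,\quad z_j=\sigma_j\zeta,\quad y_j=-\tfrac12z_jF(u_j),\quad v=-2\sigma_0\zeta,\quad w_j=\sigma_jR(q_j^2-1) \tag{12}$$

solves (11). At this point $H=8\sigma_0\zeta+\frac32\sum_jz_jF(u_j)$. Since $|F|\le2/3$ on $[-2,2]$,

$$G=\tfrac1{30}+O(\zeta^3),\qquad6\zeta\le\sigma_0H\le10\zeta. \tag{13}$$

All our iterates will have the form (12). Unprimed quantities refer to iteration $k$, and primed ones to iteration $k-1$. We need to satisfy the update equations

$$M=M'+3\rho G,\qquad Q=Q'+\rho H,\qquad w=w'+\rho u. \tag{14}$$

Write $\theta_k:=T_k^{-1/4}$. Our hypotheses give $\theta'\asymp\theta$ and

$$1-\theta^4\le\frac{T_k-1}{T_{k-1}}=\frac{\rho'}\rho\le1 .$$

The run starts from the multipliers at an index $k_0$. All implied constants below are absolute, and $k_0$ is chosen so that $\theta_{k_0}$ is sufficiently small. We maintain the invariants

$$S_k/20\le M_k\le S_k/5,\qquad\tfrac12\le\lambda_k:=\frac{Q_k^2}{M_k\rho_k}\le2. \tag{15}$$

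They imply

$$M\asymp\rho\theta^{-4},\qquad Q\asymp\rho\theta^{-2},\qquad\zeta\asymp\theta,\qquad h:=\rho/R\asymp\theta .$$

At $k_0$ we take $M=S_{k_0}/10$, $\lambda=1$, $q=(0,-1/2)$, and all signs positive.

*Part 3: one iteration.* Assume (15) at $k-1$ and $|q_j'|\le3/2$. Take $\sigma_0=1$ if $\lambda'\le1$, and $\sigma_0=-1$ otherwise. Let $(M,Q)$ range over the rectangle

$$0\le M-M'\le\rho,\qquad|Q-Q'|\le11\rho\zeta' .$$

On it, $M/M'=1+O(\theta^4)$. The ratios $Q/Q'$, $\zeta/\zeta'$, $R/R'$ and $h/h'$ are all $1+O(\theta^3)$. By (12), the last equation in (14) is equivalent to

$$\left(q_j-\frac h2\right)^2=\Delta_j:=\frac{h^2}4+1+\sigma_j\sigma_j'\frac{R'}R\left(q_j'^2-1\right),\qquad j=1,2 .$$

If $\sigma_j=\sigma_j'$, then $\Delta_j=q_j'^2+h^2/4+O(\theta^3)$, and so $q_j'^2<\Delta_j\le q_j'^2+h^2/3$. For each $j$ we select, using only the previous iterations, one of three moves.

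- *Outward move:* $\sigma_j=\sigma_j'$ and $q_j=h/2+\sqrt{\Delta_j}$. Then
$$|q_j'|+h/2\le q_j\le|q_j'|+1.1h. \tag{16}$$

- *Inward move:* $\sigma_j=\sigma_j'$ and $q_j=h/2-\sqrt{\Delta_j}$. Then
$$-|q_j'|-h\le q_j\le-|q_j'|+h/2,\qquad|q_j|\le\max\{|q_j'|-h/3,\ h\}. \tag{17}$$
For the last inequality, use $\sqrt{\Delta_j}\le|q_j'|+h/6$ when $|q_j'|\ge h$, and $\sqrt{\Delta_j}\le2h/\sqrt3$ otherwise.

- *Flip*, allowed when $1\le q_j'\le1+1.1h'$: $\sigma_j=-\sigma_j'$ and $q_j=h/2-\sqrt{\Delta_j}$. Here $\Delta_j=1+O(\theta)$, so $q_j=-1+O(\theta)$.

Once the moves are selected, $q$ is a continuous function of $(M,Q)$ with values in $[-2,2]^2$. By (13), we have $3G\in[1/20,1/5]$ and $|H|\le11\zeta'$. Hence the continuous map $(M,Q)\mapsto(M'+3\rho G,\,Q'+\rho H)$ sends the rectangle into itself. Brouwer's theorem gives a fixed point, and thus a solution of (14).

The first invariant in (15) is preserved because $3G\in[1/20,1/5]$. For the second,

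$$\frac\lambda{\lambda'}=\left(1+\frac{\rho H}{Q'}\right)^2\left(1+O(\theta^4)\right),\qquad0<\sigma_0\frac{\rho H}{Q'}\asymp\theta^3 .$$

Thus $\lambda$ increases if $\lambda'\le1$ and decreases otherwise, by a factor $1+O(\theta^3)$. This preserves the second invariant.

*Part 4: the order of the moves.* We group the iterations into rounds. A round begins with a *leader* coordinate satisfying $|q_j|\le h$, while the other coordinate, the *follower*, lies in $[-1/2,-1/2+h]$. This holds at $k_0$.

The follower moves inward throughout the round. The leader moves outward until $q_j\ge1$, flips once, and then moves inward until $q_j\ge-1/2$. This ends the round. Each round is finite by (16) and (17), since $h_k\asymp\theta_k\ge k^{-1/4}$. Throughout, both coordinates have absolute value at most $1+O(\theta_{k_0})$, so Part 3 applies.

We check that the next round can begin with the roles exchanged. By (17), the leader ends in $[-1/2,-1/2+h/2]$. Its outward phase covers a distance $1-O(\theta_{k_0})$ in absolute value, at a rate of at most $1.1h_k$. Its inward phase covers $1/2-O(\theta_{k_0})$, at a rate of at most $h_k/2$. The sum of $h_k$ over the round is therefore at least

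$$1/1.1+1-O(\theta_{k_0})>3/2 .$$

If the follower had absolute value greater than $h_k$ at every iteration of the round, (17) would reduce that value by more than $1/2$, which is impossible. Once its absolute value is at most $h_k$, this property persists, by (17) and $h_k\le\frac43h_{k+1}$. Hence the follower can lead the next round.

During the leader's outward phase, $|q_1|+|q_2|$ does not decrease, by (16) and (17). During the rest of the round, the leader has absolute value at least $1/2-h/2$. Thus $|q_1|+|q_2|\ge1/2-O(\theta_{k_0})$ at all times. For large $k_0$ we conclude that

$$1/3\le\|u^k\|\le3/2\qquad\text{for all }k\ge k_0. \tag{18}$$

*Part 5: conclusion.* Since $y^k,z^k,v^k=O(\theta_k)$, (18) gives $P\ge1/20$ at every iterate. Set $s^k:=P^{-1/2}$ and $t^k:=0$. The sequence $\{x^k\}$ is bounded, and $\nabla g(x^k)\mu^k=0$ by Part 1.

We have $\|w^k\|=O(M_k\theta_k^3)$, so $\mu^k>0$ by (9). Equations (14) say that $\mu^k=\mu^{k-1}+\rho_kg(x^k)$. Therefore Step 2 holds, and Step 1 holds with $\varepsilon_k=0$.

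Outward moves are used only when $q_j'\ge-h'$, and inward moves only when $q_j'\le h'$. Both change $u_j$ by $O(\theta)$. A flip changes $u_j$ from $\sigma_j'(1+O(\theta))$ to $-\sigma_j'(-1+O(\theta))$, again by $O(\theta)$. The variables $y,z,v$, and hence $s$, also change by $O(\theta)$. Thus $\delta_k=O(T_k^{-1/4})$.

Finally, $M_k\to\infty$ and $g_1(x^k)+g_2(x^k)+g_3(x^k)\to1/10$. No limit point is feasible. □

### 3.2 A planar problem with local minimizers

The iterates in Theorem 3.1 are stationary points of the subproblems, which is all that Step 1 requires. The next example uses local minimizers. It also covers every penalty sequence left out by Theorem 2.1(a).

**Theorem 3.2** *Let $f\colon\mathbb R^2\to\mathbb R$ be any $C^1$ function, and let $\{\rho_k\}$ be nondecreasing with $T_k\to\infty$. There is a $C^\infty$ map $g\colon\mathbb R^2\to\mathbb R^3$ with the following properties.*

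*(i) The feasible set is compact and has nonempty interior. At every $x\in\mathbb R^2$, the gradients $\nabla g_i(x)$ with $g_i(x)\ge0$ are linearly independent.*

*(ii) Algorithm 2.1 has a run satisfying Assumption A1 in which each $x^k$ is a local minimizer of its subproblem, $\|\mu^k\|\to\infty$, and no limit point is feasible.*

*If the penalty parameter is constant, $r\ge1$ is an integer and $0<\beta<1/r$, then (i) and (ii) hold for some $C^r$ map $g$ and a run with $\delta_k=O(k^{-\beta})$.*

*Proof:* Let $m$ range over $\{16,32,64,\dots\}$. Let $Z_m$ be the vertex set of a regular $m$-gon inscribed in the circle $\|x\|=1+1/m$. For $z\in Z_m$, let $U_z$ be the closed disc with center $z$ and radius $1/(4m)$. All these discs are disjoint and lie in $\{1<\|x\|<2\}$.

Take a $C^\infty$ function $\varphi\colon\mathbb R^2\to[0,1]$ with $\varphi(0)=1$ and $\varphi(x)=0$ for $\|x\|\ge1$. Define

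$$G(x):=\kappa\Big(2-3\varphi(x)-\sum_m\sum_{z\in Z_m}b_m\,\varphi\big(4m(x-z)\big)\Big),\qquad g_i(x):=G(x)+\langle a_i,x\rangle .$$

The inner sum has $C^r$ norm $O(b_mm^r)$. The choice $b_m=2^{-m}$ therefore makes $G$ of class $C^\infty$. For the last assertion we take $b_m=m^{-1/\beta}$, which makes $G$ of class $C^r$. In both cases $mb_m\le1$. Choose $\kappa>0$ such that $\|\nabla G\|\le1/3$ everywhere.

We have $G\ge G(0)=-\kappa$. Thus the origin is strictly feasible, and feasible points satisfy $\|x\|\le\sqrt6\kappa$. Moreover,

$$\min_ig_i(x)\le-\kappa+\|x\|/3-\|x\|/\sqrt6<0,$$

so at most two constraints are active or violated at any point. The line through two distinct vectors $a_i,a_j$ has distance $1/\sqrt6$ from the origin, so it does not contain $-\nabla G(x)$. Hence any two constraint gradients are linearly independent. This proves (i).

We claim that there is a constant $C_1$ with the following property. If

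$$mb_mM_{k-1}\ge C_1\left(\rho_k+\|w^{k-1}\|\right), \tag{19}$$

then the $k$th subproblem has a local minimizer in each $U_z$ with $z\in Z_m$, and the projection in Step 2 is inactive there. Indeed, for large $C_1$, (9) and (19) give $\mu^{k-1}+\rho_kg(x)>0$ for $\|x\|\le2$. On this disc the subproblem function equals, up to a constant,

$$M_{k-1}G(x)+f(x)+\langle w^{k-1},x\rangle+\tfrac12\rho_k\|g(x)\|^2 .$$

The first term is smaller by $\kappa b_mM_{k-1}$ at $z$ than on the boundary of $U_z$. The other terms vary on $U_z$ by at most $C(\rho_k+\|w^{k-1}\|)/m$. For large $C_1$, the minimum over $U_z$ is therefore attained in the interior. This proves the claim.

Start with $w^0=0$ and a large $M_0$. Since $G\ge\kappa$ outside the unit disc, iterates chosen in the discs $U_z$ satisfy

$$w^k=w^{k-1}+\rho_kx^k,\qquad M_k\ge M_0+3\kappa S_k,$$

where $S_0:=0$.

We proceed in blocks, with nondecreasing levels $m$. A block of level $m$ consists of iterations $\ell+1,\dots,\ell+10m$. Choose $z^*\in Z_m$ minimizing $\langle z,w^\ell\rangle$. Begin at a vertex of $Z_m$ nearest to the previous iterate, or at any vertex in the first block. Walk along adjacent vertices to $z^*$ within the first $m$ iterations, and then stay at $z^*$. At each iteration, take a local minimizer in the disc of the current vertex.

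Let $\Sigma:=S_{\ell+10m}-S_\ell$. The first $m$ iterations account for at most one tenth of $\Sigma$. On $U_{z^*}$ we have $\langle x,w^\ell\rangle\le-\|w^\ell\|/2$, and all iterates have norm at most $2$. Hence

$$\|w^{\ell+10m}\|^2\le\|w^\ell\|^2-\tfrac12\Sigma\|w^\ell\|+4\Sigma^2 .$$

It follows that $\|w^{\ell+10m}\|\le\max\{\|w^\ell\|,10\Sigma\}$. Since $\Sigma$ does not decrease from block to block, induction gives $\|w\|\le10\Sigma$ at the start of each block and $\|w\|\le12\Sigma$ within it. As $\Sigma\le10m\rho_{\ell+10m}$, condition (19) holds throughout the block provided that

$$130\,C_1\,\rho_{\ell+10m}\le b_m(M_0+3\kappa S_\ell). \tag{20}$$

Because $T_k\to\infty$, we have $\rho_{\ell+10m}/S_\ell\to0$ for each fixed $m$. Choose $M_0$ so that (20) holds for $m=16$ and all $\ell\ge0$, and start at level $16$. Before each later block, double the level if (20) holds for the doubled level at the current and all larger values of $\ell$.

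Then (20) always holds and $m\to\infty$. In a block of level $m$ we have $\delta_k=O(1/m)$, so $\delta_k\to0$. Also $M_k\to\infty$ and $\sum_ig_i(x^k)\ge3\kappa$. This proves (ii).

For a constant penalty parameter and $b_m=m^{-1/\beta}$, condition (20) reads $m\le\Lambda(\ell)$, where $\Lambda(\ell)=(c_1+c_2\ell)^\beta$ with $c_1,c_2>0$. Block lengths are then $o(\ell)$, so $\Lambda$ grows by a factor $1+o(1)$ per block. At each new block, either the level doubles or $m>\Lambda(\ell)/2$. Hence $m/\Lambda(\ell)$ is bounded away from zero, and $\delta_k=O(k^{-\beta})$. □

Theorems 2.1(a) and 3.2 combine into a characterization.

**Corollary 3.1** *Fix a nondecreasing sequence $\{\rho_k\}$ of positive numbers. All runs of Algorithm 2.1 that use this sequence and satisfy Assumptions A1 and A2 are successful, on all problems (1), if and only if $\rho_k/(\rho_1+\dots+\rho_k)\not\to0$.*

Since Extended-MFCQ holds everywhere in both examples, the safeguarded PHR method with $\rho_k\to\infty$ has only KKT limit points on them [5, Theorems 2.1 and 3.1].

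## 4 The hyperbolic augmented Lagrangian method

The hyperbolic method, based on Xavier's penalty function [13], replaces $\mathcal L_1$ in Algorithm 2.1 by

$$\mathcal L_2(x;\mu,\rho):=f(x)+\sum_{i=1}^p\left(\mu_ig_i(x)+\sqrt{\mu_i^2g_i(x)^2+\rho^{-2}}\right).$$

It starts from $\mu^0>0$ and uses the update

$$\mu_i^k:=\mu_i^{k-1}\left(1+\frac{t_i^k}{\sqrt{1+(t_i^k)^2}}\right),\qquad t_i^k:=\rho_k\mu_i^{k-1}g_i(x^k).$$

Relation (2) still holds. For convergent primal sequences, [5] obtains the same conclusions for this method as for the PHR method. Step conditions distinguish the two.

**Theorem 4.1** *Consider the hyperbolic method with a constant penalty parameter $\rho$. Under Assumptions A1 and A2, every run with $\delta_k=o(1/k)$ is successful. In contrast, for $n=p=1$, $f=0$ and $g(x)=x$, there is a bounded run with $\varepsilon_k=O(1/k)$ and $\delta_k=O(1/k)$ that has infeasible limit points.*

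*Proof:* Let $\chi(t):=\sqrt{1+t^2}-t$. This function is positive and decreasing, with $\chi(0)=1$. The update can be written as

$$\frac1{\mu_i^k}=\frac1{\mu_i^{k-1}}-\rho g_i(x^k)\chi(t_i^k)\ \ge\ \frac1{\mu_i^{k-1}}-\rho g_i(x^k). \tag{21}$$

In particular, $\mu_i^k\le\mu_i^{k-1}$ whenever $g_i(x^k)\le0$, so the proof of Lemma 2.1 applies unchanged. If $g_i(x^k)\le-c$, then (21) gives $\mu_i^k\le1/(\rho c)$. Hence $\{\mu^k\}$ is bounded, by (4). The factors $\chi(t_i^k)$ then lie between two positive constants $c_1$ and $c_2$, and $1/\mu_i^k\le Ck$.

Let $x^k\to x^*$ along a subsequence. Since $\delta_k=o(1/k)$, for each fixed integer $J\ge2$ the iterates $x^j$ with $k/2\le j\le Jk$ tend uniformly to $x^*$. If $g_i(x^*)>0$, then eventually

$$0<1/\mu_i^{Jk}\le Ck-(J-1)k\rho c_1g_i(x^*)/2,$$

which is impossible for large $J$. If $g_i(x^*)<0$, summing (21) over $k/2<j\le k$ shows that $\mu_i^k\to0$ along the subsequence. Together with (2), this proves that the run is successful.

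For the example, take any $\mu^0>0$ and $x^k:=\sin(\ln k)-4/5$. Sequences of this kind are standard in Tauberian theory [8]. Comparison with an integral gives

$$\sum_{j=1}^kx^j=\frac k2\big(\sin(\ln k)-\cos(\ln k)\big)-\frac{4k}5+O(\ln k)\le-\left(\frac45-\frac1{\sqrt2}\right)k+O(\ln k).$$

By (21), $\mu^k=O(1/k)$. Since $\nabla\mathcal L_2(x^k;\mu^{k-1},\rho)=\mu^k$, Step 1 holds with $\varepsilon_k:=\mu^k$. Finally, $\delta_k\le1/(k-1)$, and the limit points of $\{x^k\}$ fill the interval $[-9/5,1/5]$. □

## 5 Conclusions

The freedom to keep the penalty parameter constant, established in [5], does not survive the replacement of primal convergence by vanishing steps. For bounded PHR runs with regular limit points and analytic constraints, it is recovered at the rate $o(k^{-1/4})$, and a single polynomial problem shows that $o$ cannot be replaced by $O$. Under Step 3' or geometric penalty growth, vanishing steps suffice at any rate. This quantifies one theoretical cost of the more conservative penalty updates suggested in [5]. Our examples select the initial multipliers and the subproblem solutions adversarially, so they describe the limits of the theory and not the typical behavior of a solver.

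Three questions remain open. For $C^r$ constraints with $4\le r<\infty$, our results only place the critical exponent in $[1/4,1/3]$. For analytic constraints, we do not know the critical exponent when the iterates must be local minimizers of the subproblems. Finally, the example in Section 4 relies on inexact solutions, and exact solutions may allow a slower rate for the hyperbolic method.
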